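# Solving Dense Linear Systems Faster Than One Pass per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Ax=b$ be a consistent dense $n\times n$ system in which at most $k$ singular values exceed a constant multiple of the smallest positive one. We give a randomized algorithm that finds $\tilde x$ with $\|A\tilde x-b\|\le\epsilon\|b\|$ using
$$\tilde O\big(n^2+k^\omega+nk\log 1/\epsilon\big)$$
operations on words of $O(\log(n\kappa/\epsilon))$ bits. Here $\kappa$ is the condition number, $\omega$ is the exponent of matrix multiplication, and $\tilde O$ hides powers of $\log n$ and $\log\log(\kappa/\epsilon)$. Dereziński and Yang obtained $\tilde O((n^2+nk^{\omega-1})\log1/\epsilon)$, and Dereziński and Sidford improved this to $\tilde O(n^2\log1/\epsilon+k^\omega)$, both in exact real arithmetic. Our bound removes the factor $\log1/\epsilon$ from the leading term and holds in finite precision.

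The saving persists when individual bits are counted. For $k\le n^{0.749}$, and for every $\kappa$ and $\epsilon$, we obtain bit complexity $\tilde O(n^2\log(\kappa/\epsilon))$, which is nearly linear in the size of the input at working precision. The main tool is a matrix-vector product that reads only a short window of digits from each matrix entry, and recovers the effect of the higher digits from a low-rank factorization by modular arithmetic.

## 1 Introduction

An iterative solver for a dense system $Ax=b$ pays for accuracy twice. It makes about $\log1/\epsilon$ passes over the matrix, and each pass works with numbers of about $\log(\kappa/\epsilon)$ digits. A direct solver pays only for the length of the numbers, but it performs $n^\omega$ operations on them.

We study this trade-off for systems with $k$ large singular values, which model low-rank data with added noise or regularization. Dereziński and Yang [DY24] solved such systems in $\tilde O((n^2+nk^{\omega-1})\log1/\epsilon)$ arithmetic operations. After further progress [DLNR25, DMY25], Dereziński and Sidford [DS26] reached $\tilde O(n^2\log1/\epsilon+k^\omega)$.

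This is nearly linear time only if the number of digits is treated as negligible. Even granting that these methods are stable at working precision, their leading term amounts to
$$n^2\cdot\log(1/\epsilon)\cdot\log(\kappa/\epsilon)$$
bit operations, while the input has $n^2\log(\kappa/\epsilon)$ bits. The extra factor may look unavoidable, since $\Omega(\log1/\epsilon)$ matrix-vector products are necessary even for well-conditioned systems [DEM26]. Moreover, the large singular values seem to rule out computing those products in low precision. We therefore ask:

> Can a system with $k$ large singular values be solved to any number of digits in about the time needed to read it once?

| Reference | Number of operations | Operands |
|---|---|---|
| [DY24] | $\tilde O((n^2+nk^{\omega-1})\log1/\epsilon)$ | exact reals |
| [DS26] | $\tilde O(n^2\log1/\epsilon+k^\omega)$ | exact reals |
| Theorem 1.1 | $\tilde O(n^2+k^\omega+nk\log1/\epsilon)$ | $O(\log(n\kappa/\epsilon))$-bit words |
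| Theorem 1.2, $k\le n^{3-\omega}$ | $\tilde O(n^2\log(\kappa/\epsilon))$ | bits |

*Table 1: Cost of solving a dense system with $k$ large singular values.*

### 1.1 Main Results

Throughout, $\kappa$ is the ratio of the largest to the smallest positive singular value of $A$, and $\epsilon\le1/2$. The constant $\omega\in(2,3]$ is any number larger than the matrix multiplication exponent. Every $\omega>9/4$ is admissible [Ope26, Pas26].

**Theorem 1.1 (Dense linear system, simplified Theorem 3.1).** *Suppose that at most $k\ge1$ singular values of $A\in\mathbb R^{n\times n}$ exceed $O(1)$ times the smallest positive one, and let $b\in\mathrm{range}(A)$. With probability $0.99$, we can compute $\tilde x$ such that $\|A\tilde x-b\|\le\epsilon\|b\|$ in time*
$$\tilde O\big(n^2+k^\omega+nk\log1/\epsilon\big)$$
*on a Word-RAM with words of $\Theta(\log(n\kappa/\epsilon))$ bits.*

Thus the first $n/k$ digits of accuracy take $\tilde O(n^2+k^\omega)$ operations in total. The matrix may be singular, and $k$ need not be known.

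**Bit complexity.** The improvement does not depend on charging unit cost for long words.

**Theorem 1.2 (Bit complexity, simplified Theorems 3.1 and 3.2).** *In the setting of Theorem 1.1, suppose that $k\le n^{3-\omega}$ or $\log(n\kappa)\le n/k$. Then the bit complexity is*
$$\tilde O\big((n^2+k^\omega)\log(n\kappa)+n^2\log1/\epsilon\big).$$
*In particular, it is $\tilde O(n^2\log(\kappa/\epsilon))$ whenever $k\le n^{0.749}$.*

For example, take $k=n^{0.7}$ and $\log\kappa=\log1/\epsilon=n^{0.2}$. The input has $n^{2.2}$ bits and our cost is $\tilde O(n^{2.2})$. The operation count of [DS26], at working precision, gives $n^{2.4}$. The term $n^2\log1/\epsilon$ in Theorem 1.2 is necessary (Remark 3.2).

**General spectral tails.** Theorem 3.1 allows any tail condition number $K$, with linear dependence on $K$, and covers the averaged condition numbers that [DS26] handle for general systems. Problem 2.9 of [ABB+26] asks in particular whether the running time $\tilde O(k^\omega+n^2K)$ extends to the Word-RAM. Theorem 3.1 shows that it does.

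**Limitations.** When $\log(\kappa/\epsilon)$ is polylogarithmic in $n$, our bound agrees with that of [DS26] up to hidden factors, and the gain is the finite-precision guarantee. When both conditions of Theorem 1.2 fail, our bit complexity has an extra term $\tilde O(\min\{nk\log1/\epsilon,\ kn^{\omega-1}\}\log(n\kappa))$, which we do not know how to remove.

### 1.2 Our Techniques

We still perform $\Omega(\log1/\epsilon)$ matrix-vector products, but almost all of them read only a few bits per entry. This requires three ingredients.

**1. Scheduling the precision.** To gain $t$ digits, we gain $t/2$ digits, compute and rescale the residual, and gain $t/2$ more. This is the binary cascade of Kiełbasiński [Kie81]. It uses only $O(t^{-1}\log1/\epsilon)$ products at precision $t$. For an ill-conditioned matrix, however, even the cheapest product needs $\log\kappa$ digits because of cancellation, so the cost remains $n^2\log\kappa\log1/\epsilon$.

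**2. Products from a window of digits.** We first replace $A$ by a polynomially conditioned matrix $G=D-XWY$. Here $D$ is a rescaled copy of $A$, and $XWY$ has rank $\tilde O(k)$. Forming $G$ at full precision would require the $n\times k\times n$ matrix product that [DY24] set out to avoid, so we keep it implicit.

Both $Dv$ and $XWYv$ can be huge, but their difference is known to be small. It is therefore determined by its residue modulo a small power of two. If $v$ has few digits, then the high digits of $D$ contribute only multiples of this modulus, and the low digits contribute negligibly. Hence we read only a short window in the *middle* of each entry of $D$. Long numbers occur only in the thin factors. This step is the main new ingredient.

**3. Handling the remaining outliers.** The matrix $G$ can still have singular values of size $\mathrm{poly}(n)$. We treat them with the alternating primal-dual preconditioning chain of [DS26]. Sketching and transposition preserve the form $D-XWY$, so the window product is available at every level. We give a self-contained analysis of such a chain in fixed-point arithmetic with polylogarithmically many digits.

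### 1.3 Background and Related Work

**Large outlying singular values.** The solver of [DY24] is a randomized block coordinate method, and its dependence on the tail was improved in [DLNR25]. Multi-level sketched preconditioning through the Woodbury formula was developed in [DMY25] and made recursive in [DS26]. The design of the chain in Section 7 comes from these two papers. Our deflation uses a regularized version of the two-sided sketched approximation of [CW09].

**Finite precision.** Stability in the Word-RAM is anticipated, but not proved, in [DY24]. The closest result is by Liu, Nguyen, Peng and Yang [LNPY26]. As reported in [ABB+26], they obtain bit complexity $n^{o(1)}\tilde O(n^2+k^\omega)$ for dense normal equations with a constant tail condition number, and the case of a general tail is left open. Our bounds have no $n^{o(1)}$ factor, allow any tail, and make the dependence on precision explicit. For other bit complexity results on iterative methods, see [GPV23]. Kelner [Kel26] solves general systems in $\tilde O(\mathrm{nnz}(A)\,n\log(\kappa/\epsilon))$ bit operations, which is cubic in $n$ for dense inputs.

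**Computing with selected digits.** Skipping digits that contribute only multiples of a modulus is the idea behind Payne–Hanek range reduction [PH83]. Lifting methods for exact linear algebra also exploit short residuals and segments of expansions [Dix82, Sto05]. The digit decomposition in Section 9 is familiar from lattice cryptography [BGV12]. We are not aware of an earlier use of these ideas to apply an implicitly deflated matrix.

## 2 Preliminaries

**Problem setup and notation.** Let $A\ne0$ have rank $r$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>r$. Norms are Euclidean or spectral, and logarithms are base two. By padding with zeros, we take $n\ge4$ to be a power of four, and we put $N=4n$. We assume the input is scaled so that $1\le\max_{ij}|A_{ij}|<2$ and $1/2\le\|b\|\le1$.

The algorithm receives integers $1\le k\le n$ and $H\ge\log(2n\kappa)$, so that
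$$2^{-H}\le\sigma_r\le\sigma_1\le2^H.$$
For a fixed $p>1/2$, it also receives a power of two $K\in[1,2^H]$ such that
$$\frac1n\sum_{j>k}\Big(\frac{\sigma_j}{\sigma_r}\Big)^p\le K^p. \tag{2.1}$$
This holds if $K\ge\sigma_{k+1}/\sigma_r$, and more generally if $K$ bounds the $(k,p)$-averaged condition number of [DS26].

We write $L=\lceil\log1/\epsilon\rceil$ and $\Lambda=\log(NK)$. The notation $\tilde O$ hides powers of $\log(nKHL)$. It never hides a power of $H$ or $L$.

**Model of computation.** We use a Word-RAM with random bits and word size $w=\Omega(\log(nKHL))$. Integer arithmetic, shifts and Boolean operations on words take unit time. Inputs are given in sign-magnitude binary, with random access to their digits. *Bit complexity* means running time for $w=\Theta(\log(nKHL))$. We set
$$h=1+H/w.$$
Arithmetic on $t$-bit numbers costs $\tilde O(1+t/w)$, and multiplying $s\times s$ matrices of such numbers costs $\tilde O(s^\omega(1+t/w))$. Computing a quantity *to $t$ digits* means finding an approximation with $t+1$ fractional bits and entrywise error at most $2^{-t}$.

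**Randomized Hadamard sketches.** For powers of four $a$ and $s$, an $s\times a$ *Hadamard sketch* $S$ consists of $s$ independent uniformly chosen rows of $s^{-1/2}\mathcal H\,\mathrm{diag}(\xi)$. Here $\mathcal H$ is the $\pm1$ Hadamard matrix and $\xi$ is a random sign vector. We have $\|S\|\le\|S\|_F=\sqrt a$, and applying $S$ takes $O(a\log a+s)$ additions and shifts. The next lemma is standard [Tro11, CNW16].

**Lemma 2.1.** *Let $F$ have at most $N$ rows and columns, with $\|F\|\le1$ and $\|F\|_F^2\le d$. Let $S$ be a Hadamard sketch with $s\ge C(d+\log N)\log N$ rows, where $C$ is a large absolute constant. Then $\|F^\top S^\top SF-F^\top F\|\le1/2$ with probability at least $1-N^{-10}$.*

*Proof.* The norm of each row of $\mathcal H\,\mathrm{diag}(\xi)F$ is a convex $1$-Lipschitz function of $\xi$ with second moment at most $d$. By the Rademacher tail bound [Tro11], all rows have squared norm $O(d+\log N)$ with probability at least $1-N^{-11}$. Their outer products average to $F^\top F$. The matrix Bernstein inequality [Tro12], applied to the sampled outer products, gives the claim. ∎

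**Inversion in finite precision.** We use the following consequence of the logarithmic stability of recursive inversion [DDH07].

**Lemma 2.2.** *Let $M$ be a symmetric $s\times s$ matrix with $2^{-t}I\preceq M\preceq2^tI$, where $t\ge\log(2s)$. Given $M$ to $O(t)$ digits, we can compute $M^{-1}$ with error at most $2^{-t}$ in time $\tilde O(s^\omega(1+t/w))$.*

Indeed, principal submatrices and Schur complements obey the same spectral bounds as $M$. Each of the $O(\log s)$ levels of block inversion therefore amplifies errors by at most $2^{O(t)}$, and $O(t\log s)$ working digits suffice.

## 3 Main Algorithms

The solver uses Hadamard sketches $T\in\mathbb R^{m_1\times n}$ and $S\in\mathbb R^{m_2\times n}$. Their sizes $k\le m_1\le m_2$ are the smallest allowed by Lemma 2.1 for $d=k$ and $d=m_1$, respectively. Put $m=4m_2=\tilde O(k)$ and $\mu=2^{-H}$.

Given a matrix $W\in\mathbb R^{m_1\times m_2}$ and a scale $\tau>0$, define
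$$E=AT^\top WS,\qquad \Phi=\big[\,\tau^{-1}(I-T^\top WSA),\ \ T^\top WS\,\big],$$
$$G=A\Phi=\big[\,\tau^{-1}(I-E)A,\ \ E\,\big]. \tag{3.1}$$
These three matrices are kept implicit. We pad $G$ with zeros to size $N\times N$, and pad vectors accordingly. Any solution of $Gz=b$ gives a solution $\Phi z$ of $Ax=b$.

> **Algorithm 1: Windowed solver.**
>
> 1. Draw $S$ and $T$, and let $B=SAT^\top$. Compute a matrix $W$ with $O(H)$-bit entries within distance $2^{-4H}$ of $(B^\top B+\mu^2I)^{-1}B^\top$.
> 2. Compute the $O(\Lambda)$ candidate scales of Lemma 4.1.
> 3. Let $t$ be the least power of two with $t\ge L+5$. Round $b$ to $y$ with $\|y-b\|\le2^{-t}/t$.
> 4. For each candidate $\tau$:
>    - Prepare the routine $\mathrm{Coarse}$ of Lemma 4.3 for the matrix (3.1).
>    - Compute $z=\mathrm{Refine}(y,t)$, and then $\tilde x$ within $2^{-H}\epsilon/16$ of $\Phi z$.
>    - Estimate $\|A\tilde x-b\|$ to within $\epsilon/8$. Return $\tilde x$ if the estimate is at most $\epsilon/4$.

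> **Algorithm 2: $\mathrm{Refine}(y,t)$, for $t$ a power of two.**
>
> 1. If $t=1$, return $\mathrm{Coarse}(y)$. Otherwise set $\delta=2^{-t/2}/(2t)$.
> 2. Round $y$ to $y_1$, with $O(t+\Lambda)$ digits and $\|y_1-y\|\le\delta$. Set $z_1=\mathrm{Refine}(y_1,t/2)$.
> 3. Using Lemma 4.2, compute $y_2$ with $O(t+\Lambda)$ digits, within $\delta$ of $2^{t/2}(y-Gz_1)$. Set $z_2=\mathrm{Refine}(y_2,t/2)$.
> 4. Return $z_1+2^{-t/2}z_2$.

All loop lengths and precisions are fixed in advance. A trial is abandoned on overflow or division by zero. The time bounds below therefore hold on every run.

**Theorem 3.1 (Windowed solver).** *Fix $p>1/2$ and $\gamma\in(0,1]$ with $\gamma<2-1/p$. Suppose that $A$ satisfies (2.1) and $b\in\mathrm{range}(A)$. With probability at least $0.99$, Algorithm 1 returns $\tilde x$ with $\|A\tilde x-b\|\le\epsilon\|b\|$. Its running time is*
$$\tilde O\Big((n^2+k^\omega)\,h+KL\Big(\frac{n^2}{w}+n^{2-\gamma}k^\gamma\,h\Big)\Big).$$

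When $H$ is very large, it is cheaper to compute a few digits of $G$ explicitly.

**Theorem 3.2 (Explicit window).** *Under the same assumptions, the same guarantee can be achieved with bit complexity*
$$\tilde O\big(n^\omega+(n^2+kn^{\omega-1})H+n^2L\big).$$

*Proof of Theorems 1.1 and 1.2.* Take $K=O(1)$, $p=2$, $\gamma=1$ and $H=\Theta(\log(n\kappa))$. For $w=\Theta(H+L)$, Theorem 3.1 gives Theorem 1.1. For logarithmic $w$, it gives
$$\tilde O\big((n^2+k^\omega)H+(n^2+nkH)L\big),$$
which proves Theorem 1.2 when $kH=O(n)$. Otherwise $kH\ge n$ and $k\le n^{3-\omega}$. Then $n^\omega\le kn^{\omega-1}H\le n^2H$, and Theorem 3.2 applies. The last statement follows from $\omega(3-\omega)\le2$, with $\omega=2.251$. ∎

**Remark 3.1.** Every returned vector has residual at most $3\epsilon/8\le\epsilon\|b\|$, whether or not (2.1) holds. An unknown $k$ can therefore be found by doubling, at the cost of a logarithmic factor.

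**Remark 3.2.** For $\epsilon\le1/(64n)$, every solver must read $\Omega(n^2\log1/\epsilon)$ bits. Take $b=n^{-1/2}\mathbf 1$, and compare $I$ with the well-conditioned matrices $A=I+2^{-t}e_ie_j^\top$, where $1\le t\le\log(1/(8\epsilon\sqrt n))$. If $\|x-b\|\le\epsilon$, then $|x_j|\ge1/(2\sqrt n)$, so $\|Ax-b\|\ge3\epsilon$. A solver thus detects a single changed bit among $\Omega(n^2\log1/\epsilon)$ positions. This needs linearly many queries, even with randomization.

## 4 Overview of the Analysis

From now on we assume $H\ge\Lambda^2$, which changes the bounds by at most a polylogarithmic factor. Implied constants may depend on $p$, $\gamma$ and $\omega$.

### 4.1 Implicit Deflation

The first lemma makes the condition number polynomial in $nK$ while preserving the tail of the spectrum. It is proved in Section 5.

**Lemma 4.1 (Deflation).** *In time $\tilde O((n^2+k^\omega)h)$, we can compute $W$ and a list of $O(\Lambda)$ powers of two in $[2^{-H},2^{O(H)}]$. With probability at least $0.995$, the following hold for some $\tau$ in the list:*

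1. *$\mathrm{range}(G)=\mathrm{range}(A)$ and $\|G^\dagger\|\le\sqrt2$.*
2. *$\|G\|\le40n^4K$.*
3. *$\sigma_j(G)\le2K(N/j)^{1/p}$ for all $j>m$.*

### 4.2 Products from a Window of Digits

A *split form* of a matrix $F$ is a representation $F=D-XWY$ in which $W$ has at most $m$ rows and columns, and all four matrices have norm $2^{O(H)}$. The matrix $G$ has the split form
$$G=[\,A/\tau,\ 0\,]-(AT^\top)\,W\,[\,SA/\tau,\ -S\,]. \tag{4.1}$$
Fast Hadamard transforms give these four matrices to $O(u+H)$ digits in time $\tilde O(n^2(h+u/w))$. Section 6 proves the following.

**Lemma 4.2 (Window product).** *Let $F\in\mathbb R^{a\times a'}$, and let $u\ge2$ be an integer with $2^u\ge\max\{\|F\|,a,a'\}$. Suppose a split form of $F$ is given to $O(u+H)$ digits. After preprocessing in time $\tilde O(aa'(1+u/w))$, for any $v\in2^{-u}\mathbb Z^{a'}$ with $\|v\|\le2^u$, we can compute $Fv$ with error at most $2^{-u}$ in time*
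$$\tilde O\big(aa'u/w+(a+a'+m)\,m\,(h+u/w)\big).$$

The point is that the term proportional to $aa'$ does not involve $H$.

### 4.3 Gaining One Digit at a Time

Let $\Pi$ be the orthogonal projection onto $\mathrm{range}(G)$. The next two lemmas are proved in Sections 7 and 8.

**Lemma 4.3 (Coarse solver).** *Suppose that $G$ satisfies the conclusions of Lemma 4.1. In time $\tilde O((n^2+k^\omega)h)$, and with probability at least $0.995$, we can construct a deterministic routine $\mathrm{Coarse}$ with the following property. For every $y$ with $\|y\|\le3$, it returns a vector $z$ with $O(\Lambda^2)$ digits such that $\|z\|\le5$ and $\|\Pi y-Gz\|\le1/4$. Each call takes time*
$$\tilde O\big(K(n^2/w+n^{2-\gamma}k^\gamma h)\big).$$

**Lemma 4.4 (Cascade).** *Suppose that $\mathrm{Coarse}$ has the output guarantees of Lemma 4.3, and that*
$$\|\Pi y\|\le1+1/t,\qquad\|y-\Pi y\|\le2^{-t}/t. \tag{4.2}$$
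*Then $z=\mathrm{Refine}(y,t)$ satisfies $\|z\|\le10$ and*
$$\|\Pi y-Gz\|\le2^{-t}\Big(1-\frac1{2t}\Big).$$
*The routine makes $t$ calls to $\mathrm{Coarse}$. For each power of two $t'\in[2,t]$, it also computes $t/t'$ products with $G$ at precision $u=O(t'+\Lambda^2)$.*

### 4.4 Proof of Theorem 3.1

With probability at least $0.99$, Lemma 4.1 provides a good scale $\tau$ and Lemma 4.3 succeeds for that scale. Since $b\in\mathrm{range}(G)$ and $\|b\|\le1$, the rounded vector $y$ satisfies (4.2). Lemma 4.4 gives
$$\|b-Gz\|\le2^{-t}/t+2^{-t}\le\epsilon/16.$$
Because $G=A\Phi$ and $\|A\|\le2^H$, we get $\|A\tilde x-b\|\le\epsilon/8$, so this trial passes the final test. Any earlier trial that passes is also correct, by Remark 3.1.

There are $O(\Lambda)$ trials, and we bound the cost of one. Preprocessing, including Lemma 4.2 for each of the $O(\log L)$ precisions, takes
$$\tilde O\big((n^2+k^\omega)h+n^2L/w\big).$$
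This also covers the computation of $\Phi z$ and the residual test, which need $O(H+L)$ digits.

By Lemma 4.2 and $m=\tilde O(k)$, the products and vector operations in $\mathrm{Refine}$ cost
$$\sum_{t'}\frac t{t'}\,\tilde O\big(n^2t'/w+nkh\big)=\tilde O\big(L(n^2/w+nkh)\big).$$
The $O(L)$ calls to $\mathrm{Coarse}$ cost $\tilde O(KL(n^2/w+n^{2-\gamma}k^\gamma h))$. Since $nk\le n^{2-\gamma}k^\gamma$, the total is as claimed. ∎

## 5 Implicit Deflation

We prove Lemma 4.1. The matrix $B^\top B+\mu^2I$ has its spectrum in $[2^{-2H},2^{O(H)}]$. Fast Hadamard transforms and Lemma 2.2 therefore give $W$ within the stated time, and $\|W\|\le2^H$.

### 5.1 Size of the Deflated Matrix

Let $V\in\mathbb R^{n\times k}$ hold the top $k$ right singular vectors of $A$, and let $X=AT^\top$, so that $B=SX$. Apply Lemma 2.1 to $T$ and $V$, and then to $S$ and an orthonormal basis of $\mathrm{range}(X)$. With probability at least $1-2N^{-10}$,
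$$\sigma_k(TV)\ge1/\sqrt2,\qquad\|Xv\|\le\sqrt2\,\|Bv\|\quad\text{for all }v. \tag{5.1}$$

Put $W_*=(B^\top B+\mu^2I)^{-1}B^\top$ and $E_*=XW_*S$. By (5.1),
$$\|E_*\|\le\sqrt2\,\|BW_*\|\,\|S\|\le\sqrt{2n}.$$
Moreover, $(I-E_*)X=\mu^2X(B^\top B+\mu^2I)^{-1}$, so
$$\|(I-E_*)X\|\le\sqrt2\,\mu^2\,\|B(B^\top B+\mu^2I)^{-1}\|\le\mu/\sqrt2.$$

Let $Z=(V^\top T^\top)^\dagger V^\top$. Then $\|Z\|\le\sqrt2$ and $V^\top(I-T^\top Z)=0$. Hence
$$\|A-XZ\|=\|A(I-VV^\top)(I-T^\top Z)\|\le(1+\sqrt{2n})\,\sigma_{k+1}.$$
Writing $A=(A-XZ)+XZ$, we obtain
$$\|(I-E_*)A\|\le(1+\sqrt{2n})^2\sigma_{k+1}+\mu\le6n\sigma_{k+1}+\mu.$$

The error in $W$ gives $\|E-E_*\|\le n2^H2^{-4H}\le2^{-2H}$, and hence $\|(E-E_*)A\|\le\mu$. Condition (2.1) implies $\sigma_{k+1}\le n^2K\sigma_r$. For $\Delta=(I-E)A$, we conclude that
$$\|\Delta\|\le8n^3K\sigma_r,\qquad\|E\|\le\sqrt{2n}+1. \tag{5.2}$$

### 5.2 Finding the Scale

For a unit vector $v$ and a random sign vector $\xi$, the Paley–Zygmund inequality gives $\Pr\{|v^\top\xi|\ge1/2\}\ge3/16$. Draw $30$ independent sign vectors $\xi_i$, and compute a number $g$ within $\mu$ of $2\max_i\|\Delta\xi_i\|+2\mu$. This takes time $\tilde O(n^2h)$.

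Take $v$ to be a top right singular vector of $\Delta$. Except with probability $(13/16)^{30}<0.002$,
$$\max\{\|\Delta\|,\mu\}\le g\le2\sqrt n\,\|\Delta\|+3\mu\le19n^4K\sigma_r.$$
The list consists of the powers of two between $\max\{\mu,g/(38n^4K)\}$ and $g$. It contains the largest power of two not exceeding $\min\{g,\sigma_r\}$, which we take as $\tau$.

### 5.3 Proof of Lemma 4.1

Since $G=A\Phi$, its range lies in that of $A$. Conversely, for $y\in\mathrm{range}(A)$,
$$G\begin{pmatrix}\tau A^\dagger y\\ y\end{pmatrix}=(I-E)y+Ey=y.$$
This preimage has norm at most $\sqrt2\|y\|$, because $\tau\le\sigma_r$. This proves item 1. The argument holds for every $W$, so rounding $W$ cannot create small singular values.

Item 2 follows from $\|G\|\le g/\tau+\|E\|$ and (5.2).

Item 3 is immediate if $r\le m_1$, since $G$ has rank $r$. Suppose $r>m_1$. As $EA$ has rank at most $m_1$, we have $g\ge\|\Delta\|\ge\sigma_{m_1+1}\ge\sigma_r$, and hence $\tau>\sigma_r/2$. For $j>m$, put $i=j-m_1$, so that $i-k\ge j/2$. By (2.1), $(i-k)(\sigma_i/\sigma_r)^p\le nK^p$. By (4.1), $G$ differs from $[A/\tau,0]$ by a matrix of rank at most $m_1$. Therefore
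$$\sigma_j(G)\le\sigma_i/\tau\le2K(2n/j)^{1/p}\le 2K(N/j)^{1/p}.\qquad∎$$

## 6 Products from a Window of Digits

*Proof of Lemma 4.2.* Let $\hat D$ be $D$ to $5u$ digits. Then $\|(\hat D-D)v\|\le2^{-3u}$. Split the binary expansion of each entry as
$$\hat D=D'+2^{4u}D'',$$
where $D''$ is an integer matrix and $|D'_{ij}|<2^{4u}$. The *window* $D'$ has $O(u)$-bit entries. It is the only part of $D$ that we keep.

Given $v$, compute a vector $c$ within $2^{-3u}$ of $X(W(Yv))$. Arithmetic with $O(u+H)$ digits suffices, so this takes time $\tilde O((a+a'+m)m(h+u/w))$. Also compute $D'v$ exactly. Since $v\in2^{-u}\mathbb Z^{a'}$, we have $2^{4u}D''v\in2^{3u}\mathbb Z^a$. Thus, entrywise,
$$D'v-c\equiv\hat Dv-c\pmod{2^{3u}}.$$
The right-hand side is within $2^{1-3u}\le2^{-u}$ of $Fv$. Its entries therefore have magnitude at most $2^{2u}+1<2^{3u-1}$. We recover it exactly by reducing $D'v-c$ into the interval $[-2^{3u-1},2^{3u-1})$.

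It remains to bound the cost of $D'v$. After rescaling and separating signs, this amounts to four products of nonnegative integer matrices and vectors, with all output entries below $2^{13u}$. If $w<13u$, direct multiplication costs $\tilde O(aa'u/w)$.

Otherwise, during preprocessing we pack $\lfloor w/(13u)\rfloor$ consecutive entries of each column into one word, in fields of $13u$ bits. We multiply each packed column by the corresponding entry of the vector and add the results. No carry crosses a field boundary. Including unpacking, the cost is $O(aa'u/w+a+a')$. ∎

## 7 A Preconditioning Chain in Low Precision

This section proves Lemma 4.3. Following [DS26], we alternate sketching and transposition while increasing the regularization.

### 7.1 Constructing the Chain

Let $\beta=\max\{1/p,2/3\}$, and fix $\alpha$ with $\beta<\alpha<2-\gamma$. Let $q$ be the least power of four exceeding $\Lambda^{c_0}$, for a sufficiently large constant $c_0$. Let $\phi$ be the power of two in $[2q^\alpha,4q^\alpha)$. Define
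$$s_{-1}=N,\qquad s_\ell=N/q^\ell\ \ (\ell\ge0),\qquad\lambda_0=1/8,\qquad\lambda_\ell=2K\phi^\ell\ \ (\ell\ge1).$$
Let $J$ be the largest $\ell\ge0$ with $s_\ell\ge qm$, or $J=0$ if there is none. Then $J\le\log N$ and $s_J<q^2m$.

Set $G_0=G$. For $\ell<J$, set
$$G_{\ell+1}=(S_{\ell+1}G_\ell)^\top,$$
where $S_{\ell+1}$ is an independent Hadamard sketch with $s_{\ell+1}$ rows. Thus $G_\ell$ has size $s_{\ell-1}\times s_\ell$.

**Lemma 7.1.** *With probability at least $1-JN^{-10}$, for every $\ell<J$,*
$$\pm\big(G_{\ell+1}G_{\ell+1}^\top-G_\ell^\top G_\ell\big)\preceq\tfrac12\big(G_\ell^\top G_\ell+\lambda_{\ell+1}^2I\big), \tag{7.1}$$
*and for every $\ell\le J$ and every $j$,*
$$\sigma_j(G_\ell)^2\le4^\ell\sigma_j(G)^2+\lambda_\ell^2. \tag{7.2}$$

*Proof.* Write $d_\lambda(F)=\sum_j\sigma_j(F)^2/(\sigma_j(F)^2+\lambda^2)$. With $j_0=N(2K/\lambda)^{1/\beta}$, item 3 of Lemma 4.1 gives
$$d_\lambda(G)\le m+\int_0^\infty\min\{1,(j_0/x)^{2\beta}\}\,dx\le m+4j_0.$$

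We proceed by induction. Inequality (7.2) is trivial for $\ell=0$. Suppose it holds for some $\ell<J$. The function $f(x)=x/(1+x)$ is increasing and satisfies $f(x+y)\le f(x)+y$ for $x,y\ge0$. Hence
$$\begin{aligned}
d_{\lambda_{\ell+1}}(G_\ell)&\le d_{\lambda_{\ell+1}/2^\ell}(G)+s_\ell\lambda_\ell^2/\lambda_{\ell+1}^2\\
&\le m+4Nq^{-(\ell+1)\alpha/\beta}+s_\ell q^{-2\alpha}\\
&\le s_{\ell+1}\big(q^{-1}+4q^{1-\alpha/\beta}+q^{1-2\alpha}\big).
\end{aligned}$$
All three exponents of $q$ are negative constants, and $s_{\ell+1}\ge q$. For large $c_0$, Lemma 2.1 therefore applies to $S_{\ell+1}$ and
$$F=G_\ell(G_\ell^\top G_\ell+\lambda_{\ell+1}^2I)^{-1/2},$$
whose squared Frobenius norm is $d_{\lambda_{\ell+1}}(G_\ell)$. This yields (7.1).

It follows that $\sigma_j(G_{\ell+1})^2\le\frac32\sigma_j(G_\ell)^2+\frac12\lambda_{\ell+1}^2$. Since $3\lambda_\ell^2\le\lambda_{\ell+1}^2$, we obtain (7.2) for $\ell+1$. ∎

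Condition on this event, which has probability at least $0.995$. Define
$$M_\ell=G_\ell^\top G_\ell+\lambda_\ell^2I,\qquad P_\ell=2\big(G_{\ell+1}G_{\ell+1}^\top+\lambda_{\ell+1}^2I\big),\qquad\theta_\ell=\frac{\lambda_\ell}{2\lambda_{\ell+1}}.$$
Inequality (7.1) and the Woodbury formula give
$$\theta_\ell^2P_\ell\preceq M_\ell\preceq P_\ell,\qquad P_\ell^{-1}=\frac{I-G_{\ell+1}M_{\ell+1}^{-1}G_{\ell+1}^\top}{2\lambda_{\ell+1}^2}. \tag{7.3}$$

Since $\phi\le q^2$, we have $\lambda_\ell\le2KN^2$. By (7.2), $\|G_\ell\|\le N\|G\|+2KN^2$. We can thus fix in advance a power of two $R=2^{O(\Lambda)}$, independent of $c_0$, with two properties:

- $R$ is at least $64$, $N$, every $\|G_\ell\|$ and every $1/\theta_\ell$.
- The spectra of all $M_\ell$ and $P_\ell$ lie in $[1/R,R]$.

Define the working precision $u$ by $2^u=R^{10(J+3)}$. Then $u=O(\Lambda^2)$, with a constant independent of $c_0$.

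**Preprocessing.** If $G_\ell=D_\ell-X_\ell W_\ell Y_\ell$, then
$$G_{\ell+1}=(S_{\ell+1}D_\ell)^\top-Y_\ell^\top W_\ell^\top(S_{\ell+1}X_\ell)^\top.$$
Over all levels, norms and truncation errors grow by a factor of at most $N^{O(J)}=2^{O(H)}$. So every $G_\ell$ and $G_\ell^\top$ has a split form. We compute these forms to $O(H)$ digits and preprocess them for Lemma 4.2, in total time $\tilde O(n^2h)$.

Both dimensions of $G_J$ are $\tilde O(k)$. We multiply out its split form and use Lemma 2.2 to store $M_J^{-1}$ with error at most $2^{-2u}$. This costs $\tilde O(k^\omega h)$.

### 7.2 The Recursive Solver

At each level we run the heavy-ball iteration [Pol64], preconditioned by $P_\ell$.

> **Algorithm 3: $\mathrm{Solve}_\ell(y)$, approximating $M_\ell^{-1}y$.**
>
> Products with the chain matrices use Lemma 4.2. Every computed vector is rounded to multiples of $2^{-u}$.
>
> 1. If $\ell=J$, apply the stored inverse and return the result.
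> 2. Set $x_{-1}=x_0=0$ and $I_\ell=4u/\theta_\ell$. For $i=0,\dots,I_\ell-1$:
>    - $v=y-G_\ell^\top(G_\ell x_i)-\lambda_\ell^2x_i$;
>    - $c=\mathrm{Solve}_{\ell+1}(G_{\ell+1}^\top v)$;
>    - $x_{i+1}=x_i+(1-\theta_\ell)^2(x_i-x_{i-1})+(v-G_{\ell+1}c)/(2\lambda_{\ell+1}^2)$.
> 3. Return $x_{I_\ell}$.

**Lemma 7.2 (Perturbed iteration).** *Let $M$ and $P$ be symmetric, with $\theta^2P\preceq M\preceq P$ and $R^{-1}I\preceq P\preceq RI$, where $0<\theta<1$. Put $\rho=1-\theta$ and $x^*=M^{-1}y$. If $x_{-1}=x_0=0$ and*
$$x_{i+1}=x_i+\rho^2(x_i-x_{i-1})+P^{-1}(y-Mx_i)+f_i,$$
*then*
$$\|x_i-x^*\|\le R\Big((2i+1)\rho^i\|x^*\|+\theta^{-2}\max_{j<i}\|f_j\|\Big).$$

*Proof.* The matrix $Q=P^{-1}M$ is self-adjoint in the $P$-inner product, with spectrum in $[\theta^2,1]$. Define polynomials by $\psi_{-1}=0$, $\psi_0=1$ and
$$\psi_{i+1}(\nu)=(1+\rho^2-\nu)\psi_i(\nu)-\rho^2\psi_{i-1}(\nu).$$
For $\nu\in[\theta^2,1]$, we have $|1+\rho^2-\nu|\le2\rho$. Both characteristic roots $\zeta_1,\zeta_2$ then have modulus $\rho$, so
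$$|\psi_i(\nu)|=\Big|\sum_{j=0}^i\zeta_1^j\zeta_2^{i-j}\Big|\le(i+1)\rho^i.$$
By induction,
$$x_i-x^*=-\big(\psi_i(Q)-\rho^2\psi_{i-1}(Q)\big)x^*+\sum_{j<i}\psi_{i-1-j}(Q)f_j.$$
Take $P$-norms and use $\sum_{i\ge0}(i+1)\rho^i=\theta^{-2}$. Converting to Euclidean norms loses a factor of at most $R$. ∎

**Lemma 7.3 (Rounding errors).** *Let $U_\ell=R^{10(\ell+1)}$ and $\delta_\ell=R^{10(J-\ell+1)}2^{-u}$. For every $y\in2^{-u}\mathbb Z^{s_\ell}$ with $\|y\|\le U_\ell$, the output of $\mathrm{Solve}_\ell(y)$ is within $\delta_\ell$ of $M_\ell^{-1}y$. All vectors computed during the call have norm at most $2^u$.*

*Proof.* We use downward induction on $\ell$. For $\ell=J$, the error is at most $2^{-2u}U_J+\sqrt N2^{-u}\le\delta_J$.

Let $\ell<J$. By (7.3), the iterates satisfy the recurrence of Lemma 7.2, where $f_i$ collects the errors made in step $i$. We show by induction on $i$ that $\|f_i\|\le R^2\delta_{\ell+1}$.

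Suppose this holds before step $i$. We have $\|x^*\|\le RU_\ell$ and $(2i+1)\rho^i\le2/\theta_\ell\le2R$. Lemma 7.2 gives
$$\|x_i-x^*\|\le2R^3U_\ell+R^5\delta_{\ell+1}\le3R^3U_\ell.$$

Apart from the recursive call, step $i$ makes six errors: one in each of four products, and one in rounding each of $v$ and $x_{i+1}$. Each has norm at most $R2^{-u}$. It reaches $x_{i+1}$ along at most two paths, each passing through at most four matrices of norm at most $R$. These errors thus contribute at most $12R^52^{-u}\le R^62^{-u}$.

In particular, the argument of the recursive call is within $1$ of $G_{\ell+1}^\top M_\ell(x^*-x_i)$. Its norm is at most $4R^5U_\ell\le U_{\ell+1}$, so the outer induction hypothesis applies. All vectors in this step have norm at most $R^3U_{\ell+1}\le2^u$, as Lemma 4.2 requires. Finally,
$$\|f_i\|\le R^62^{-u}+R\delta_{\ell+1}\le R^2\delta_{\ell+1}.$$

At $i=I_\ell$, we have $\rho^i\le e^{-4u}$ and $2i+1\le9uR$. The final error is therefore at most
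$$9uR^3U_\ell e^{-4u}+R^5\delta_{\ell+1}\le2^{-u}+R^5\delta_{\ell+1}\le\delta_\ell.\qquad∎$$

### 7.3 Proof of Lemma 4.3

The routine $\mathrm{Coarse}(y)$ rounds $y$ to multiples of $2^{-u}$, computes and rounds $G^\top y$, and applies $\mathrm{Solve}_0$. Since $\delta_0=R^{-20}$, its output $z$ is within $R^{-2}$ of $z^*=M_0^{-1}G^\top y$.

Every positive singular value of $G$ is at least $1/\sqrt2$. Hence $\|z^*\|\le3\sqrt2$, and
$$\|\Pi y-Gz^*\|\le\frac{\lambda_0^2}{1/2+\lambda_0^2}\|y\|\le\frac1{11}. \tag{7.4}$$
It follows that $\|z\|\le5$ and $\|\Pi y-Gz\|\le1/11+1/R<1/4$. This holds for all inputs simultaneously, including adaptively chosen ones.

We now bound the running time. We have $I_0=128uK\phi$, and $I_\ell=8u\phi$ for $\ell\ge1$. Because $\alpha<2-\gamma$, a large enough $c_0$ ensures $128u\phi\le q^{2-\gamma}$. The total number of iterations at level $\ell$ is then at most
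$$Kq^{(2-\gamma)(\ell+1)}=\tilde O\big(K(N/s_\ell)^{2-\gamma}\big).$$

By Lemma 4.2, one such iteration costs $\tilde O(s_\ell^2/w+s_\ell mh)$, excluding its recursive call. For $\ell=J-1$, this also covers the $\tilde O(m^2)$ cost of applying the stored inverse. Since $m\le s_\ell\le N$ and $0<\gamma\le1$,
$$(N/s_\ell)^{2-\gamma}s_\ell^2\le N^2,\qquad(N/s_\ell)^{2-\gamma}s_\ell m\le N^{2-\gamma}m^\gamma.$$
Summing over at most $\log N$ levels gives the stated bound. It also covers the initial product $G^\top y$, and the single application of the stored inverse when $J=0$. ∎

## 8 Cascaded Refinement

Rounding takes residuals slightly outside $\mathrm{range}(G)$. The second condition in (4.2) controls this effect.

*Proof of Lemma 4.4.* We use induction on $t$. For $t=1$, condition (4.2) gives $\|y\|\le3$, and the guarantee of $\mathrm{Coarse}$ applies.

Let $t\ge2$, and recall that $\delta=2^{-t/2}/(2t)$. The first recursive input satisfies
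$$\|\Pi y_1\|\le1+1/t+\delta\le1+2/t,\qquad\|y_1-\Pi y_1\|\le2^{-t}/t+\delta\le2^{-t/2}\cdot2/t.$$
This is (4.2) for $t/2$. Hence $\|\Pi y_1-Gz_1\|\le2^{-t/2}(1-1/t)$.

For the second input, using $Gz_1\in\mathrm{range}(G)$,
$$\|\Pi y_2\|\le(1-1/t)+2^{t/2}\delta+\delta\le1,\qquad\|y_2-\Pi y_2\|\le2^{-t/2}/t+\delta\le2^{-t/2}\cdot2/t.$$
The induction hypothesis applies again, and
$$\|\Pi y-Gz\|\le2^{-t/2}\big(\|\Pi y_2-Gz_2\|+\delta\big)\le2^{-t}\Big(1-\frac1t+\frac1{2t}\Big).$$

Unrolling the recursion gives $z=\sum_{i=0}^{t-1}2^{-i}z^{(i)}$, where the $z^{(i)}$ are the outputs of $\mathrm{Coarse}$. Thus $\|z\|\le10$, and $z$ has $t+O(\Lambda^2)$ digits. The same holds for every recursive call. A call with parameter $t'\ge2$ can therefore apply Lemma 4.2 with $u=O(t'+\Lambda^2)$, and there are $t/t'$ such calls. ∎

## 9 Very Large Condition Numbers

When $mH\gg N$, the thin factors contain more bits than the window, and applying them dominates the cost. In this regime we compute the leading digits of $G$ once. The modular argument again lets us skip the digits that cancel.

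All costs in this section are bit complexities. Let $u_0=\Lambda^2+\lceil mH/N\rceil$, and note that $u_0=\tilde O(H)$.

**Lemma 9.1.** *Let $u=\Theta(u_0)$ be an integer with $2^u\ge\max\{\|G\|,4\}$. Given the split form (4.1) to $O(u+H)$ digits, we can compute $G$ to $u$ digits in time $\tilde O(N^\omega u_0)$.*

*Proof.* Write the split form as $G=D-XWY$. First compute $WY$ to $O(u+H)$ digits. This costs $\tilde O(Nm^{\omega-1}H)=\tilde O(N^\omega u_0)$, since $m=\tilde O(N)$.

Move a power of two from the second factor to the rounded matrix $X$. We obtain an integer matrix $\hat X$ and a dyadic matrix $\hat Y$, both with $O(u+H)$-bit entries, such that
$$\|D-\hat X\hat Y-G\|\le2^{-u-3}.$$

Expand $\hat X=\sum_{j<d}2^{uj}X_j$, where $d=O(1+H/u)$ and each $X_j$ is an integer matrix with entries of magnitude below $2^u$. Let $Y_j$ be $2^{uj}\hat Y$ reduced entrywise modulo $2^{u+2}$. Because the $X_j$ are integral,
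$$\hat X\hat Y\equiv\sum_{j<d}X_jY_j\pmod{2^{u+2}}.$$

The sum is a single matrix product with inner dimension at most $md=O(m+N)=\tilde O(N)$. Truncating each $Y_j$ to $O(u)$ digits changes its entries by at most $2^{-u-4}$. The truncated $Y_j$ are windows of the digits of $\hat Y$, so they can be read off directly. All entries now have $O(u)$ bits, and the product costs $\tilde O(N^\omega u)$.

Subtract this product from $D$, taken modulo $2^{u+2}$ and to $u+4$ digits. Each entry of the result is congruent to a number within $2^{-u-2}$ of $G_{ij}$. Since $|G_{ij}|\le2^u$, reducing into $[-2^{u+1},2^{u+1})$ recovers that number. A final rounding gives $G$ to $u$ digits. ∎

*Proof of Theorem 3.2.* We run Algorithm 1 with two changes. In each trial, first apply Lemma 9.1 with $u$ a sufficiently large multiple of $u_0$. This costs $\tilde O(n^\omega+kn^{\omega-1}H)$.

The first change is to $\mathrm{Coarse}$. The spectrum of $M_0=G^\top G+I/64$ lies in $[1/64,2^{O(\Lambda)}]$. Using Lemma 2.2, we compute $M_0^{-1}G^\top$ to $O(\Lambda)$ digits in time $\tilde O(n^\omega)$. By (7.4), multiplication by this matrix has the output guarantees of Lemma 4.3, and it costs $\tilde O(n^2)$ per call.

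The second change is to the products in $\mathrm{Refine}$. A product at precision $u\le u_0$ uses the first $O(u)$ stored digits of $G$, at cost $\tilde O(n^2u)$. A product at precision $u>u_0$ uses Lemma 4.2. Its cost is $\tilde O(n^2u+nmH)=\tilde O(n^2u)$, because $mH\le Nu_0$.

By Lemma 4.4, the whole cascade now costs $\tilde O(n^2L)$. Deflation, the split form, recovery of $\tilde x$ and the residual test cost $\tilde O((n^2+k^\omega)H+n^2L)$. Since $k^\omega\le kn^{\omega-1}$, the total is as claimed. Correctness follows as in Section 4.4. ∎

## References

[ABB+26] N. Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, version of August 2026.

[BGV12] Z. Brakerski, C. Gentry, V. Vaikuntanathan. (Leveled) fully homomorphic encryption without bootstrapping. ITCS 2012.

[CNW16] M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP 2016.

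[CW09] K. L. Clarkson, D. P. Woodruff. Numerical linear algebra in the streaming model. STOC 2009.

[DDH07] J. Demmel, I. Dumitriu, O. Holtz. Fast linear algebra is stable. *Numerische Mathematik* 108, 2007.

[DEM26] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[Dix82] J. D. Dixon. Exact solution of linear equations using $p$-adic expansions. *Numerische Mathematik* 40, 1982.

[DLNR25] M. Dereziński, D. LeJeune, D. Needell, E. Rebrova. Fine-grained analysis and faster algorithms for iteratively solving linear systems. *JMLR* 26, 2025.

[DMY25] M. Dereziński, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. SODA 2025.

[DS26] M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. SODA 2026. arXiv:2507.11724.

[DY24] M. Dereziński, J. Yang. Solving dense linear systems faster than via preconditioning. STOC 2024.

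[GPV23] M. Ghadiri, R. Peng, S. S. Vempala. The bit complexity of efficient continuous optimization. FOCS 2023.

[Kel26] J. A. Kelner. Solving linear systems in $\tilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

[Kie81] A. Kiełbasiński. Iterative refinement for linear systems in variable-precision arithmetic. *BIT* 21, 1981.

[LNPY26] Y. P. Liu, H.-A. Nguyen, R. Peng, J. Yang. Faster solvers for sparse systems with large spectral outliers. Manuscript, 2026.

[Ope26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[Pas26] R. Pass. Matrix multiplication from polynomial packings: a constructive proof of $\omega\le9/4$. arXiv:2610.28627, 2026.

[PH83] M. H. Payne, R. N. Hanek. Radian reduction for trigonometric functions. *SIGNUM Newsletter* 18, 1983.

[Pol64] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics* 4, 1964.

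[Sto05] A. Storjohann. The shifted number system for fast linear algebra on integer matrices. *Journal of Complexity* 21, 2005.

[Tro11] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis* 3, 2011.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.
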